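\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\kc}{\mathsf{c}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}

\title[Hypocoercivity of the hyperbolic $\Phi^4_3$ model]{Exponential convergence of the hyperbolic $\Phi^4_3$ model on a torus, uniformly in the lattice spacing}
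\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the underdamped Langevin dynamics of the lattice $\Phi^4_3$ measure on the unit torus, that is, the renormalized stochastic damped cubic wave equation with lattice spacing $\eps$, where $1/\eps$ is even. The best lower bound on the Hessian of the potential is of order $-1/\eps$, so hypocoercive estimates based on semiconvexity degenerate in the continuum limit. For every coupling $\lambda>0$, every mass parameter and every friction $\gamma>0$, we prove $L^2$ convergence to equilibrium with prefactor $e^{\pi/2}$ and rate
\[
 \Lambda_\gamma=\frac{c\,\gamma}{(1+\gamma)^2},
\]
where $c>0$ depends on the coupling and the mass parameter but not on $\eps$. The proof applies the zero-shift corrector of Fan, Li and Lu to Gaussian smoothings of the measure at all scales. The force left unresolved at each scale is controlled by a normal form for the wave equation.
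\end{abstract}

\maketitle

\section{Introduction}

Let $\TT_\eps=(\eps\mathbb Z/\mathbb Z)^3$, where $1/\eps\ge4$ is an even integer. We write $\int$ for $\eps^3\sum_{x\in\TT_\eps}$ and give the space of fields $E=\RR^{\TT_\eps}$ the inner product $\ip gh=\int gh$. Gradients, kernels, convolutions and Brownian motions refer to this structure. The $L^p$ norm of a field is $|h|_p$, and $|h|=|h|_2$. With $\Delta$ the nearest-neighbor Laplacian, put
\[
 A=1-\Delta,\qquad \sC_r=(A+r)^{-1},\qquad r\ge0,
\]
and let $\kc_r(x)$ be the convolution kernel of $\sC_r$. For $\lambda>0$ and $a\in\RR$, the lattice $\Phi^4_3$ potential is
\begin{equation}\label{eq:U}
 U(\ph)=\tfrac12\ip\ph{A\ph}+V(\ph),\qquad
 V(\ph)=\int\frac\lambda4\ph^4+\frac12\Bigl(a-3\lambda\kc_0(0)+6\lambda^2|\kc_0|_3^3\Bigr)\ph^2 .
\end{equation}
The two counterterms diverge like $1/\eps$ and $\log(1/\eps)$. The object of this paper is the Langevin dynamics
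\begin{equation}\label{eq:langevin}
 \mathrm d\ph_t=v_t\ud t,\qquad
 \mathrm dv_t=-\nabla U(\ph_t)\ud t-\gamma v_t\ud t+\sqrt{2\gamma}\ud\mathsf B_t ,
\end{equation}
driven by a standard Brownian motion $\mathsf B$ in $E$. It is the lattice form of the hyperbolic $\Phi^4_3$ model, the damped cubic wave equation with space--time white noise. Its invariant measure is $\mu=\nu\otimes\kappa$, where $\nu\propto e^{-U}$ and $\kappa$ is the standard Gaussian on $E$. Its generator is
\[
 \mc L=\mc L_a+\gamma\mc L_s,\qquad
 \mc L_a=\ip v{\nabla}-\ip{\nabla U}{\nabla_v},\qquad \mc L_s=-\nabla_v^*\nabla_v ,
\]
where $\nabla=\nabla_\ph$. The closure of $\mc L$ from $C_c^\infty$ generates a contraction semigroup on the space $L^2_0(\mu)$ of mean-zero functions, and $C_c^\infty\cap L^2_0(\mu)$ is a core there; see \cite{FLL}.

The main result is a decay estimate that survives the limit $\eps\to0$. It is proved in Section~\ref{sec:proof}.

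\begin{theorem}\label{thm:main}
For every $\lambda>0$ and $a\in\RR$ there is $c=c(\lambda,a)>0$ with the following property. For every even $1/\eps\ge4$, every $\gamma>0$, every $f_0\in L^2_0(\mu)$ and all $t\ge0$,
\begin{equation}\label{eq:decay}
 \|e^{t\mc L}f_0\|_{L^2(\mu)}\le e^{\pi/2}\,e^{-\Lambda_\gamma t}\,\|f_0\|_{L^2(\mu)},
 \qquad \Lambda_\gamma=\frac{c\,\gamma}{(1+\gamma)^2}.
\end{equation}
\end{theorem}

\begin{coro}[Continuum limit points]\label{cor:limit}
Fix $\lambda,a,\gamma$ as above and $t\ge0$. Let $(\ph_t,v_t)$ be the stationary solution of \eqref{eq:langevin}, extended to $\TT^3$ as piecewise constant fields. As $\eps\to0$, the laws of $((\ph_0,v_0),(\ph_t,v_t))$ are tight in $H^{-2}(\TT^3)^4$. Under every limit point, all square-integrable $G,G'$ satisfy
\[
 \bigl|\Cov\bigl(G(\ph_0,v_0),G'(\ph_t,v_t)\bigr)\bigr|\le e^{\pi/2-\Lambda_\gamma t}\sqrt{\Var G\,\Var G'} .
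\]
\end{coro}

The coupling need not be small and the mass parameter may be negative. The dependence on $\gamma$ is, up to constants, that of the free field. The torus is fixed, however, and we make no claim about uniformity in the volume. Nor do we prove that the limit point in Corollary~\ref{cor:limit} is unique.

Our starting point is the theorem of Fan, Li and Lu \cite{FLL}. If $\nu$ has spectral gap $m$ and $\nabla^2U\ge-K$, it gives a rate comparable to $m\gamma/(\gamma+\sqrt m+\sqrt K)^2$ in every dimension. For \eqref{eq:U}, $m$ is bounded below uniformly in $\eps$ \cite{BD}, but $K$ is of order $1/\eps$. The resulting rate is of order $\eps$ at fixed friction, and $\sqrt\eps$ at the best friction. Theorem~\ref{thm:main} shows that none of this loss occurs.

\subsection*{Related work}
The corrector of \cite{FLL} modifies that of Dolbeault--Mouhot--Schmeiser \cite{DMS}. The rate it gives was first obtained by Cao--Lu--Wang \cite{CLW} from a space--time Poincar\'e inequality in the spirit of \cite{AAMN}. Our inequality \eqref{eq:goal} is of the same type, at a fixed time frequency.

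For the two-dimensional hyperbolic models, global dynamics were constructed by Gubinelli--Koch--Oh--Tolomeo \cite{GKOT}, and ergodicity was proved by Tolomeo \cite{Tol}. The works closest to ours are two recent ones. Barashkov--Di Ges\`u--Laarne \cite{BDL} study hypocoercive $L^2$ rates for singular stochastic wave dynamics. Li--Lu \cite{LL} combine hypocoercivity with the Polchinski flow, as we do. They obtain entropy decay for the weakly coupled lattice sine--Gordon model with $\beta^2<4\pi$, uniformly in the spacing and the volume. In three dimensions the $\Phi^4$ measure is singular with respect to the free field \cite{BG}. Its invariance under the undamped wave equation is due to Bringmann--Deng--Nahmod--Yue \cite{BDNY}. To our knowledge, no exponential rate independent of the cutoff was known for the hyperbolic $\Phi^4_3$ model.

For the overdamped dynamics, Bauerschmidt--Dagallier \cite{BD} proved a uniform logarithmic Sobolev inequality. They used the criterion of \cite{BB} and a correlation inequality of Ding--Song--Sun \cite{DSS}. We use these tools in the language of stochastic localization \cite{Eldan,CE}. Lemma~\ref{lem:force} borrows the idea of subtracting an approximate solution of the flow equation from \cite{Duch,GM}, and its continuity argument is in the spirit of \cite{BFS}. Normal forms for wave equations go back to Shatah \cite{Shatah}. We do not use any solution theory for singular stochastic PDEs: all our estimates are taken at a single time, in equilibrium.

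\section{A corrector at every scale}\label{sec:frame}

For a random scalar, field or tensor $G$, put $\|G\|_k=(\EE|G|^k)^{1/k}$ and $\|G\|=\|G\|_2$, with the Hilbert--Schmidt norm on tensors. Let $\|\cdot\|_{-1}$ be the norm dual to $\|\Phi\|+\|\nabla_v\Phi\|$. We write $\lesssim$ for inequalities whose constant depends on $\lambda$, $a$ and fixed exponents only. Theorem~\ref{thm:main} will follow from
\begin{equation}\label{eq:goal}
 \|f\|\lesssim\dd:=\|\nabla_vf\|+\|(\mc L_a-i\xi)f\|_{-1},
 \qquad \xi\in\RR,\quad f\in C_c^\infty\cap L^2_0(\mu).
\end{equation}
Here $f$ is complex, and all pairings are extended bilinearly. Let $\Pi_v$ be the average over $v$, and set
\[
 \rho=\Pi_vf,\qquad f_2=\Pi_v[(v\otimes v-\mathrm{Id})f].
\]
The Hermite expansion gives $\|f-\rho\|\le\dd$ and $\|f_2\|\le\dd$, so only $\rho$ needs to be estimated. Testing $\mc L_af$ against $\ip v{Y(\ph)}$ gives
\begin{equation}\label{eq:moment}
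 \bigl|\EE[\rho\,\nabla^*Y]-\EE\ip{f_2}{\nabla Y}\bigr|\lesssim(1+|\xi|)\,\dd\,\|Y\|,
 \qquad \nabla^*Y=-\tr\nabla Y+\ip{\nabla U}Y .
\end{equation}

We take the following from \cite[Lemma~1 and its proof]{FLL}. Suppose a probability measure satisfies a Poincar\'e inequality and has a smooth confining potential with Hessian at least $-K$. For mean-zero $g\in L^2$, the field $Z=\nabla(\nabla^*\nabla)^{-1}g$ then satisfies
\begin{equation}\label{eq:FLL}
 \nabla^*Z=g,\qquad \|Z\|=\sup_{\|\nabla G\|\le1}|\EE[gG]|,\qquad \|\nabla Z\|^2\le\|g\|^2+K\|Z\|^2 .
\end{equation}
In their notation, $\ip vZ=\mc A_0^*g$, where $\mc A_0$ is the corrector with shift zero. We apply \eqref{eq:FLL} to smoothed versions of $\nu$.

Let $\ph\sim\nu$, and let $W$ be a Brownian motion in $E$ independent of $(\ph,v)$. Define
\[
 y_r=r\ph+W_r,\qquad w_r=y_r/r,\qquad J_r=r\sC_r,\qquad z_r=J_rw_r .
\]
Let $\mc F_r=\sigma(y_t:t\le r)$. A subscript $r$ on $\EE$, $\Cov$ or $\Ent$ denotes conditioning on $\mc F_r$. The conditional law of $\ph$ is $\nu_{r,y_r}$, where
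\[
 \nu_{r,y}\propto\exp\bigl(-U(\ph)-\tfrac r2|\ph|^2+\ip y\ph\bigr).
\]
Let $m_r$ and $\Sigma_r$ be its mean and covariance. The process $B_r=y_r-\int_0^rm_t\ud t$ is an $\mc F_r$-Brownian motion, and $\mathrm d\EE_rG=\ip{\Cov_r(\ph,G)}{\mathrm dB_r}$ for $G=G(\ph)$.

Put $F=\nabla V$. The \emph{effective force} $F_r=\EE_rF$ is a smooth function of $z_r$, with symmetric derivative $DF_r=\EE_r\nabla F-\Cov_r(F,F)$. Integration by parts gives $m_r=z_r-\sC_rF_r$. Hence
\begin{equation}\label{eq:flow}
 \mathrm dz_r=\sC_r\ud B_r-\sC_r^2F_r\ud r,\qquad
 \mathrm dF_r=DF_r\,\sC_r\ud B_r,\qquad
 \Sigma_r=\sC_r-\sC_r\,DF_r\,\sC_r .
\end{equation}

Let $S_r(x-x')$ be the two-point function of $\nu_{r,0}$, and let $\chi_r=\int S_r$. We use three known facts.
\begin{enumerate}
\item[(I1)] For every $y$, $0\le\Sigma_r(x,x')\le S_r(x-x')$. The lower bound is the FKG inequality. The upper bound is the inequality of \cite{DSS}, in its form for $\ph^4$ spins \cite{BD}. In particular $\Sigma_r$ has norm at most $\chi_r$ on every $L^p$.
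\item[(I2)] $\chi_r\le\chi_0\lesssim1$. This is Griffiths' inequality together with the boundedness of the susceptibility in finite volume; see \cite{BD}.
\item[(I3)] As an operator, $S_r\le(-\Delta)^{-1}$ on fields of mean zero. This is the infrared bound \cite{FSS}, and it is the reason for taking $1/\eps$ even.
\end{enumerate}

The law of $w_s$ is $\nu$ convolved with a Gaussian of covariance $1/s$. Its potential $U_s$ satisfies
\begin{equation}\label{eq:Us}
 \nabla U_s=AJ_sw_s+J_sF_s,\qquad \nabla^2U_s=s-s^2\Sigma_s=AJ_s+J_s\,DF_s\,J_s .
\end{equation}
Let $\nabla_s^*$ be the corresponding adjoint of $\nabla$. The process $w_r-\ph$ is a Brownian motion in the time $1/r$, so $(w_r-w_s)_{r\le s}$ is independent of $(\ph,w_s)$. We differentiate an $\mc F_s$-measurable variable in $w_s$ with these differences held fixed. For an $\mc F_s$-measurable field $Z$ with $Z,\nabla Z\in L^2$, we have
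\begin{equation}\label{eq:lift}
 \nabla^*\,\EE[J_sZ\mid\ph]=\EE\bigl[\nabla_s^*Z+\ip{F-F_s}{J_sZ}\bigm|\ph\bigr].
\end{equation}
Indeed, $AJ_s=s(1-J_s)$, so Gaussian integration by parts replaces $\ip{AJ_s(w_s-\ph)}Z$ by $\tr((1-J_s)\nabla Z)$.

The proof is organized around \eqref{eq:lift}. We will see that $\nabla^2U_s\gtrsim-\sqrt s$. If $\EE_ng=0$, then $\|Z\|\lesssim n^{-1/2}\|g\|$, so the curvature term in \eqref{eq:FLL} is harmless as long as $s\le n^2$. Thus the part of $\rho$ at scale $n$ can be treated at a much finer scale $s$.

The cost is the unresolved force $F-F_s$. In perturbation theory each dyadic scale contributes order one to its variance, for a total of order $\log(1/\eps)$. However, the contribution of frequency $M$ is essentially a cubic polynomial in waves, and it oscillates in time at frequency about $M$. It therefore pairs weakly with any $f$ for which $\mc L_af$ is controlled. This is the step that goes beyond correctors linear in $v$.

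\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:limit}}\label{sec:proof}

We fix a large exponent $p$ and put $\eta=3/(2p)$. Only finitely many absolute smallness conditions will be imposed on $\eta$. \emph{A constant $C$ in an exponent is absolute.} In particular it does not depend on $\eta$ or on the other exponents introduced below. Let $\Theta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

For $r\ge1$ we have the standard lattice bounds
\begin{equation}\label{eq:kernels}
 0\le\kc_r\le\kc_0\lesssim\frac1{|x|+\eps},\qquad \kc_0-\kc_r\lesssim\sqrt r,\qquad |\kc_r|_1\le\frac1r,\qquad |\kc_r|^2\lesssim r^{-1/2}.
\end{equation}
Positive powers of $J_r$ are averages of $e^{-tA/r}$ against gamma densities, so they contract every $L^p$. Heat kernel bounds give
\begin{equation}\label{eq:holder}
 [J_r^{1/8}h]_r\lesssim r^\eta|h|_p,\qquad\text{where}\quad
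 [h]_r:=|h|_\infty+\sup_{x\ne0}\frac{|h-h(\cdot-x)|_\infty}{(\sqrt r|x|)^{1/8}} .
\end{equation}
By Plancherel, the kernel of $J_r^{7/8}$ has $L^2$ norm $\lesssim r^{3/4}$.

\subsection*{Bounds on the effective force}
For $r\ge1$, define a weight and a cubic polynomial by
\[
 \Gamma_r=1+r^{-1/4}\bigl(|J_r^{7/8}w_r|_p+|m_r|_p\bigr),\qquad
 q_r(z)=\lambda z^3+\bigl(a+3\lambda(\kc_r(0)-\kc_0(0))\bigr)z .
\]
Then $[z_r]_r\lesssim r^{1/4+\eta}\Gamma_r$ and $|q_r'(z_r)|_\infty\lesssim r^{1/2+2\eta}\Gamma_r^2$.

\begin{lemma}\label{lem:force}
We have $\chi_r\lesssim(1+r)^{-1}$ for $r\ge0$, and $\chi_r-r^{-1}\lesssim r^{-3/2}$ for $r\ge1$. For $1\le s\le r$, every $k<\infty$ and every value of $y_s$,
\begin{gather}
 \EE_s\Gamma_r^k\lesssim\Gamma_s^k,\qquad |F_s|_\infty\lesssim s^{3/4+C\eta}\,\Gamma_s^{35},\label{eq:F}\\
 \bigl|J_s\bigl(DF_s-q_s'(z_s)\bigr)J_s\bigr|_\op\lesssim s^{C\eta}\,\Gamma_s^{35}.\label{eq:DF}
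\end{gather}
\end{lemma}

\begin{proof}
We first prove \eqref{eq:F} and \eqref{eq:DF} under the assumption
\begin{equation}\label{eq:boot}
 \chi_r-r^{-1}\lesssim r^{-5/4}\qquad\text{for all }r\ge s .
\end{equation}

\emph{Step 1: the weight.} By (I1), (I3) and Plancherel,
\begin{equation}\label{eq:rows}
 |\Sigma_r(x,\cdot)|^2\le|S_r|^2\lesssim\sum_{k}\min(\chi_r^2,|k|^{-4})\lesssim(1+r)^{-1/2}.
\end{equation}
Since $\mathrm dm_r=\Sigma_r\ud B_r$, the martingale $m_r(x)-m_s(x)$ has quadratic variation $\lesssim\sqrt r$. Next, $rw_r=sw_s+\int_s^rm_t\ud t+B_r-B_s$. The operator
\[
 \tfrac sr\,J_r^{7/8}J_s^{-7/8}=(\tfrac sr)^{1/8}\bigl(1-(r-s)\sC_r\bigr)^{7/8}
\]
has norm at most $2$ on $L^p$, by the binomial series. The Gaussian field $J_r^{7/8}(B_r-B_s)/r$ has pointwise variance $\lesssim\sqrt r$. These facts give the first bound in \eqref{eq:F}.

\emph{Step 2: an approximate solution.} Let $\mc G=\partial_r+\frac12\tr(\sC_r^2D^2)$ and $F^1=q_r(z)$. Then $\mc GF^1=0$. Let $F^2$ be the gradient of
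\[
 3\lambda^2|\kc_0|_3^3|z|^2-\frac12\sum_{j=1}^3\frac1{j!}\bigl\langle q_r^{(j-1)}(z),\kc_r^{\,j}*q_r^{(j-1)}(z)\bigr\rangle ,
\]
where $\kc_r^{\,j}$ is a pointwise power. When $\mc G$ is applied to this expression, the sum telescopes to $\frac12\ip{F^1}{\sC_r^2F^1}$ plus a constant. Thus $\mc GF^2=DF^1\sC_r^2F^1$. Explicitly,
\[
 F^2=-q_r'(z)\,\sC_rq_r(z)-\tfrac12q_r''(z)\,\bigl(\kc_r^2*q_r'(z)\bigr)+6\lambda^2\bigl(|\kc_0|_3^3z-\kc_r^3*z\bigr).
\]
The last bracket equals $|\kc_0^3-\kc_r^3|_1z+\int\kc_r(x)^3(z-z(\cdot-x))$. By \eqref{eq:kernels}, its supremum is $\lesssim\log(2r)[z]_r$. Consequently, at $z=z_r$ and for directions with $[h_i]_r\le1$,
\begin{equation}\label{eq:power}
 |D^jF^l[h_1,\dots,h_j]|_\infty\lesssim r^{5/4-l/2-j/4+C\eta}\,\Gamma_r^5,\qquad l=1,2,\quad j=0,1,2 .
\end{equation}

\emph{Step 3: the remainder.} Put $\hat F=F^1+F^2$ and $R_r=F_r-\hat F$. For fixed $\eps$, $\hat F$ converges to $F$ as $r\to\infty$. So $R_r$ and $DR_r$ tend to zero in all moments. By \eqref{eq:flow} and It\^o's formula,
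\begin{equation}\label{eq:R}
 R_r=-\EE_r\int_r^\infty\bigl(H_t+D\hat F\,\sC_t^2R_t\bigr)\ud t,\qquad H_t=DF^1\sC_t^2F^2+DF^2\sC_t^2\hat F .
\end{equation}
From \eqref{eq:holder} and \eqref{eq:power},
\[
 |H_t|_\infty\lesssim t^{-5/4+C\eta}\Gamma_t^{10},\qquad
 |D\hat F\,\sC_t^2R_t|_\infty\lesssim t^{-3/2+C\eta}\Gamma_t^5\,|J_tR_t|_p .
\]
If $\Gamma_t^5\le t^{1/4}$, we use $|J_tR_t|_p\le|R_t|_\infty$. Otherwise $t<\Gamma_t^{20}$, and we use the bound $|J_tR_t|_p\lesssim t^{5/4}\Gamma_t^5$, which follows from $J_tF_t=t(z_t-m_t)$. In both cases the integrand in \eqref{eq:R} is $\lesssim t^{-5/4+C\eta}(\Gamma_t^{30}+|R_t|_\infty)$. Gronwall's lemma, run backward from $\infty$, gives
\[
 (\EE_s|R_r|_\infty^2)^{1/2}\lesssim r^{-1/4+C\eta}\Gamma_s^{30}.
\]
Taking $r=s$ completes \eqref{eq:F}.

\emph{Step 4: the derivative.} Differentiate the solution of $\mathrm dy_r=m_r\ud r+\mathrm dB_r$ with respect to $w_s$, in a direction of supremum norm one. Denote this derivative by a dot. By (I1) and \eqref{eq:boot},
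\[
 |\dot w_t|_\infty\le\frac st\exp\int_s^t\chi_r\ud r\lesssim1,\qquad |\dot m_t|_\infty\lesssim1,\qquad [\dot z_t]_t\lesssim t^\eta .
\]
Hence $|J_t\dot R_t|_p\lesssim t\,\Gamma_t^5$. We differentiate \eqref{eq:R} on a finite interval and then let its endpoint tend to infinity. The new integrand is
\[
 \dot H_t+D^2\hat F[\dot z_t,\sC_t^2R_t]+D\hat F\,\sC_t^2\dot R_t .
\]
By Step 3 and the same two cases, the conditional expectation of its supremum norm is
\[
 \lesssim t^{-5/4+C\eta}\bigl(\Gamma_s^{35}+\EE_s|\dot R_t|_\infty\bigr).
\]
So $|\dot R_s|_\infty\lesssim\Gamma_s^{35}$. Together with \eqref{eq:power} for $DF^2$, this bounds the operator in \eqref{eq:DF} on $L^\infty$. That operator is symmetric, so the same bound holds on $L^2$.

\emph{Step 5: removal of \eqref{eq:boot}.} Let $r_*\ge1$ be minimal such that $\chi_r\le r^{-1}+r^{-5/4}$ for all $r\ge r_*$. It is finite by the Brascamp--Lieb inequality, since $\nabla^2U\ge-K_\eps$ for some $K_\eps$. At $y_s=0$ we have $z_s=m_s=0$ and $\Gamma_s=1$. Thus \eqref{eq:flow} and \eqref{eq:DF} give $\chi_s-s^{-1}\lesssim s^{-3/2}$ for $s\ge r_*$. By continuity in $s$, this forces $r_*\lesssim1$. With (I2), \eqref{eq:boot} now holds for every $s\ge1$, and the bounds on $\chi_r$ follow.
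\end{proof}

We record five consequences.

First, \eqref{eq:Us} gives $\nabla^2U_s\gtrsim-\sqrt s$ for $s\ge1$.

Second, if $G$ is a function of $\ph$, or of a single $w_t$ with $t\ge1$, then
\begin{equation}\label{eq:LSI}
 \Ent_r(|G|^2)+\EE_r|G-\EE_rG|^2\lesssim(1+r)^{-1}\EE_r|\nabla G|^2,\qquad r\ge0 .
\end{equation}
For functions of $\ph$ this is the argument of \cite{BB,CE,BD}. Since $\Sigma_t\le\chi_t$ for all $y$, one has $\frac{\mathrm d}{\mathrm dt}\EE_r\Ent_t\ge-\chi_t\,\EE_r\Ent_t$. For large $t$, the Bakry--\'Emery criterion bounds $\Ent_t(|G|^2)$ by $2(t-K_\eps)^{-1}\EE_t|\nabla G|^2$, and $\exp\int_r^t\chi\lesssim t/(1+r)$. Linearization gives the variance bound. For functions of $w_t$ with $t>r$, tensorize with the Gaussian $W_t-W_r$. For $t\le r$ the left side vanishes.

Third, for $s\ge1$,
\begin{equation}\label{eq:smooth}
 \|\nabla\EE_sG\|\lesssim\sqrt s\,\|G-\EE_sG\|\lesssim\|\nabla G\|,\qquad
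 \|\nabla\EE[G'\mid w_t]\|\le\sqrt{2s}\,\|G'\| .
\end{equation}
Here $G=G(\ph)$, $G'$ is $\mc F_s$-measurable, $2s\le t\le\infty$ and $w_\infty=\ph$. The first bound follows from $\nabla\EE_sG=s\Cov_s(\ph,G)$. The last is the gradient bound for the heat semigroup.

In the remaining two, all norms are conditional on $\mc F_s$, and $1\le s\le t\le r$. If $u$ is measurable with respect to $\mc F_t$ and $v$, then
\begin{equation}\label{eq:incr}
 \|\ip{F_r-F_t}u\|_k\lesssim r^{C\eta}\,\Gamma_s^{35}\,\|J_t^{-1}u\|_{2k}.
\end{equation}
Indeed, \eqref{eq:DF} gives $|\sC_rDF_ru|\lesssim r^{-1/2+C\eta}\Gamma_r^{35}|J_t^{-1}u|$, and we apply the Burkholder inequality to \eqref{eq:flow}.

Finally, for $G=G(\ph)$,
\begin{equation}\label{eq:refined}
 \|G-\EE_tG\|\lesssim\|\sC_t^{1/2}\nabla G\|+t^{-1+C\eta}\,\Gamma_s^{35}\,\|\nabla G\|_4 .
\end{equation}
To see this, integrate by parts to get $\Cov_r(\ph,G)=\sC_r\EE_r\nabla G-\sC_r\Cov_r(F,G)$. Split $F-F_r$ into dyadic martingale increments. Then \eqref{eq:incr} and \eqref{eq:LSI} give
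\[
 |\sC_r\Cov_r(F,G)|\lesssim r^{-3/2+C\eta}\,\Gamma_r^{35}\,(\EE_r|\nabla G|^2)^{1/2}.
\]
It\^o's isometry and $\int_t^\infty\sC_r^2\ud r=\sC_t$ now yield \eqref{eq:refined}.

\subsection*{Bounds on the unresolved force}
Estimate \eqref{eq:incr} diverges as $r\to\infty$. The next lemma replaces it by a bound that is uniform in $\eps$. Throughout this subsection we condition on $y_s=y$. The Liouville operator of $\nu_{s,y}\otimes\kappa$ is
\[
 \mc L_a^y=\mc L_a+\ip{y-s\ph}{\nabla_v}=\mc L_0-\ip{F-y}{\nabla_v},\qquad
 \mc L_0=\ip v\nabla-\ip{\omega^2\ph}{\nabla_v},
\]
where $\omega=(A+s)^{1/2}$. For smooth $f$ with polynomially bounded derivatives, put
\[
 \nn(f)=\|f\|+\|\mc L_a^yf\|_{-1}.
\]
Since $\|\ip vh\Phi\|\lesssim|h|(\|\Phi\|+\|\nabla_v\Phi\|)$ in $L^2(\kappa)$, we have
\begin{equation}\label{eq:mult}
 \nn(Gf)\lesssim(\sup|G|+\sup|\nabla G|)\,\nn(f)\qquad\text{for }G=G(\ph).
\end{equation}

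\begin{lemma}\label{lem:normal}
Let $\eta$ be small enough. If $s\ge2$ and $\Gamma_s\le s$, then for every $u\in E$,
\[
 \bigl|\EE[f\,\ip{F-F_s}{J_su}]\bigr|\lesssim|u|\,\bigl(s^{1/20}\,\Gamma_s^{35}\,\|f\|+s^{-1}\nn(f)\bigr).
\]
\end{lemma}

\begin{proof}
We choose absolute constants in the following order: $\delta$ small, $\beta=\delta/1000$, $\alpha\ll\beta$, $L\gg1/\alpha$, and $\eta\ll\alpha/L$. We write $M=\sqrt r$, and consider large $r$ with $s\le M^\alpha$. Factors $s^C$ and $r^{CL\eta}$ are then at most $M^{C\alpha}$.

\emph{Step 1: reduction to a recursion.} Let $(e_k)$ be the real orthonormal Fourier basis. Call $(P,e)$ \emph{admissible at scale $r$} if
\begin{itemize}
\item $e=e_k$ with $|k|\le M^\alpha$;
\item $P$ is a polynomial in the variables $\ip v{e_{k'}}$, $|k'|\le M^\alpha$, with $\|P\|\le1$ and $3^{\deg P}\le M^\alpha$.
\end{itemize}
Gaussian hypercontractivity gives $\|P\|_{16}+\|\nabla_vP\|_{16}\lesssim M^{C\alpha}$. Define
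\[
 \tau(r)=\sup\bigl\{|\EE[fP\,\ip{F_{2r}-F_r}e]|:\ \nn(f)\le1,\ (P,e)\text{ admissible at scale }r\bigr\}.
\]
We will prove
\begin{equation}\label{eq:rec}
 \tau(r)\lesssim r^{-\beta/2}+r^C\sum_{i\ge0}\tau(2^ir^L).
\end{equation}
For fixed $\eps$ and $y$, \eqref{eq:LSI} gives $\tau(r)=O(r^{-1/2})$, so $\sup r^{\beta/2}\tau(r)$ is finite. Since $L\beta$ is large, the last term in \eqref{eq:rec} can be absorbed. We obtain $\tau(r)\lesssim r^{-\beta/2}$ for $r\ge r_0s^{2/\alpha}$, with $r_0\lesssim1$.

To deduce the lemma, split $J_su$ at frequency $M^\alpha$. Its Fourier coefficients have $\ell^1$ norm $\lesssim s|u|$. Its high part $u'$ satisfies $|J_r^{-1}u'|\lesssim sr^{-\alpha}|u|$. We use $\tau$ with $P=1$ on the low part and \eqref{eq:incr} on the high part, which gives
\[
 |\EE[f\ip{F_{2r}-F_r}{J_su}]|\lesssim s^Cr^{-\alpha/2}|u|\,\nn(f).
\]
The sum over $r=2^i\bar r$ is $\lesssim s^{-1}|u|\nn(f)$ if $\bar r=r_0s^{C/\alpha}$ with $C$ large. The remaining piece $F_{\bar r}-F_s$ is bounded by \eqref{eq:incr}, and $\bar r^{\,C\eta}\lesssim s^{1/20}$. It remains to prove \eqref{eq:rec}. Fix $f,P,e$ as in the definition of $\tau(r)$.

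\emph{Step 2: removal of the slowly varying part.} Let $r_1=M^{7/4}$, $f_P=\Pi_v(Pf)$ and $g=\EE[\EE_{r_1}f_P\mid\ph]$. Then $\|g\|\le1$. As in \eqref{eq:smooth}, $\|\nabla g\|\le M^{7/8}$, so $\nn(g)\lesssim M^{7/8}$. Put $\ell(G)=\EE[(Pf-g)G]$. For $G=G(\ph,v)$ we have
\[
 \ell(G)=\EE[Pf\,(G-\Pi_vG)]+\EE[f_P\,(\Pi_vG-\EE_{r_1}\Pi_vG)].
\]
The Gaussian Poincar\'e inequality in $L^4$ and \eqref{eq:refined} give
\begin{equation}\label{eq:ell}
 |\ell(G)|\lesssim M^{C\alpha}\bigl(\|\nabla_vG\|_4+\|\sC_{r_1}^{1/2}\nabla G\|_4+M^{-3/2}\|\nabla G\|_4\bigr).
\end{equation}
This also applies when $G$ depends on the independent increments $W_t-W_s$, by first averaging over them. Note that $\sC_{r_1}^{1/2}\le M^{-7/8}$. Moreover, by \eqref{eq:LSI} and \eqref{eq:incr},
\[
 |\EE[g\ip{F_{2r}-F_r}e]|\lesssim M^{C\alpha}\|g-\EE_rg\|\lesssim M^{-1/8+C\alpha}.
\]
So it suffices to estimate $\ell(\ip{F_{2r}-F_r}e)$.

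\emph{Step 3: replacement by a cubic polynomial.} By \eqref{eq:flow}, $\ph=X+\psi$ with
\[
 X=\int_s^\infty\sC_t\ud B_t\sim N(0,\sC_s),\qquad \psi=z_s-\int_s^\infty\sC_t^2F_t\ud t .
\]
By \eqref{eq:F}, $\||\psi|_\infty\|_k\lesssim s^C$ for every $k$. For a Fourier multiplier $j$, let ${:}(j\ph)^n{:}$ denote the Hermite polynomial of $j\ph(x)$ taken with the variance of $jX(x)$. Put $j_r=(r-s)\sC_r$ and
\[
 O_\infty=\lambda\int e\,\bigl({:}(j_{2r}\ph)^3{:}-{:}(j_r\ph)^3{:}\bigr).
\]
We have $z_r=j_r\ph+\sC_ry+\sC_r(W_r-W_s)$, where $|\sC_ry|_\infty\le2|z_s|_\infty\lesssim s^C$. Since $\sC_s-\sC_r-(r-s)\sC_r^2=j_r^2\sC_s$,
\[
 \EE[q_r'(z_r)\mid\ph]-3\lambda\,{:}(j_r\ph)^2{:}=3\lambda\,\sC_ry\,(2j_r\ph+\sC_ry)+a+3\lambda(\kc_s(0)-\kc_0(0)).
\]
The $\ph$-gradient of $\ip{F_r}e$ is $j_rDF_re$. Therefore, by \eqref{eq:DF}, the gradient of $\EE[\ip{F_{2r}-F_r}e\mid\ph]-O_\infty$ has $L^4$ norm $\lesssim M^{1/2+C\alpha}$. By \eqref{eq:ell}, this difference contributes $\lesssim M^{-3/8+C\alpha}$.

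Let $M'=M^{1+\beta}$. Define $O$ like $O_\infty$, with $j_r$ and $j_{2r}$ multiplied by $\Theta(A/M'^2)$. From now on $j$ denotes either of these two truncated multipliers, and $\pi$ is the projection onto $\{A\le2M'^2\}$. Set
\[
 T=M^{-1+\delta},\qquad \ph(t)=\cos(t\omega)\ph+\frac{\sin(t\omega)}\omega v,\qquad
 \bar O=\frac1{2T}\int_{-T}^TO(\ph(t))\ud t .
\]
For $|t|\le T$, the symbol of $j\cos(t\omega)$ has derivatives of order $n\le2$ that are $\lesssim T^n$. It is supported on $\lesssim\min(M',1/\eps)^3$ modes. By Cauchy--Schwarz with the weight $(1+|x|/T)^2$ and Plancherel, its kernel has $L^1$ norm $\lesssim(M'T)^{3/2}$. Also, the free wave with data $(X,v)$ has the law of $X$ at each time. Hence, in every moment,
\begin{equation}\label{eq:sup}
 |j\cos(t\omega)\psi|_\infty\lesssim M^{C\delta},\qquad |j\ph(t)|_\infty\lesssim M^{1/2+C\delta}.
\end{equation}

Let $G$ be $O_\infty-O$ or $\bar O$. Then $\|\nabla G\|_4\lesssim M^{1+C\delta}$. Replacing $\ph$ by $X$ changes $\nabla G$ by $\lesssim M^{1/2+C\delta}$ and $\nabla_vG$ by $\lesssim TM^{1/2+C\delta}$ in $L^4$. Now $G(X,v)$ lies in the third Wiener chaos, and $\sC_{r_1}\le\sC_s$. So \eqref{eq:ell} gives
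\begin{equation}\label{eq:chaos}
 |\ell(G)|\lesssim M^{C\alpha}\|G(X,v)\|+M^{-3/8+C\delta}.
\end{equation}

\emph{Step 4: three-wave resonances are rare.} Consider triples with $k_1+k_2+k_3=\pm k$ on the dual torus, where $e=e_k$. Order them so that the values $\omega_i=\omega(k_i)$ satisfy $\omega_1\le\omega_2\le\omega_3$. Then $\omega_3\lesssim M^\alpha\omega_2$. The symbol $\sigma=\prod j_{2r}(k_i)-\prod j_r(k_i)$ satisfies $|\sigma|\lesssim\min(\omega_3/M,M/\omega_3)^2$. Wick's formula and a dyadic sum over $\omega_3$ give
\[
 \|(O_\infty-O)(X)\|^2\lesssim\sum_{\omega_3\ge M'}\frac{\sigma^2}{(\omega_1\omega_2\omega_3)^2}\lesssim M^{-4\beta+C\alpha}.
\]
The smallest of the numbers $|\omega_1\pm\omega_2\pm\omega_3|$ is $\Omega=|\omega_1+\omega_2-\omega_3|$. Averaging in time therefore gives
\[
 \|\bar O(X,v)\|^2\lesssim M^{-4+C\alpha}\sum_{\omega_3\lesssim M'}\omega_1^{-2}\min\bigl(1,(T\Omega)^{-2}\bigr).
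\]
Triples with $\Omega\ge M^{1-\delta/2}$ contribute $\lesssim M'^4M^{-\delta}$ to the sum.

We count the other triples. Let $\tilde k\in\RR^3$ have components $2\eps^{-1}|\sin(\eps k^{(i)}/2)|$, so that $\omega(k)^2=1+s+|\tilde k|^2$. Each component is subadditive in $k$. Thus $\Omega<M^{1-\delta/2}$ implies
\[
 |\tilde k_1|+|\tilde k_2|-|\tilde k_1+\tilde k_2|\lesssim M^{1-\delta/2},\qquad\text{and hence}\qquad
 |\tilde k_1\times\tilde k_2|\lesssim M'^2M^{-\delta/4}.
\]
Put $h=M^{-\delta/8}$. Either $\tilde k_1^{(1)}\le hM'$, or $\tilde k_2^{(2)}$ lies in an interval of length $\lesssim hM'$ determined by $k_1$ and $k_2^{(1)}$. An interval of that length, at distance $\lesssim M'$ from the origin, has $\lesssim1+\sqrt h\,M'$ preimages under $k^{(i)}\mapsto\tilde k^{(i)}$. So there are $\lesssim M'^6M^{-\delta/16}$ such triples.

We have $\sum_{\omega_3\lesssim M'}\omega_1^{-5/2}\lesssim M'^{7/2}$. By H\"older's inequality, these triples contribute $\lesssim M'^4M^{-\delta/80}$. Inserting both bounds in \eqref{eq:chaos}, we conclude that
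\[
 |\ell(O_\infty-O)|+|\ell(\bar O)|\lesssim M^{-\beta}.
\]

\emph{Step 5: the normal form.} Only $\ell(O-\bar O)$ is left. Define
\[
 \Psi=-\frac12\int_{-T}^T\operatorname{sgn}(t)\Bigl(1-\frac{|t|}T\Bigr)O(\ph(t))\ud t,\qquad b=\nabla_v\Psi .
\]
Then $\mc L_0\Psi=O-\bar O$. The function $\Psi$ is odd in $v$ and depends only on $(\pi\ph,\pi v)$. The field $b$ is a time integral of terms $\omega^{-1}\sin(t\omega)\,j(e\,{:}(j\ph(t))^2{:})$. So \eqref{eq:sup} gives, in every moment,
\begin{equation}\label{eq:b}
 |\Psi|+|b|\lesssim M^{-1+C\delta},\qquad |\nabla b|_\op\lesssim M^{-3/2+C\delta},\qquad |\nabla_vb|_\op\lesssim M^{-5/2+C\delta}.
\end{equation}
For $\Psi$ we used oddness and the Gaussian Poincar\'e inequality.

Let $r_2=M^{7/2}$, $r_3=r^L$ and $Q=\ip{F_{r_2}-y}b$. We have $|\pi(F_{r_2}-y)|\lesssim M^{2+C\delta}$ in every moment. This follows from $y=\omega^2z_s$, from \eqref{eq:F} at scale $M'^2$, and from \eqref{eq:incr} between $M'^2$ and $r_2$. By \eqref{eq:DF} and \eqref{eq:b},
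\[
 \|\nabla Q\|_4\lesssim M^{C\delta}\bigl(M^{7/4-1}+M^{2-3/2}\bigr),\qquad \|\nabla_vQ\|_4\lesssim M^{-1/2+C\delta}.
\]
Thus \eqref{eq:ell} gives $|\ell(Q)|\lesssim M^{-1/8+C\delta}$.

We finish by bounding $\EE[\tilde f\tilde P(O-\bar O-Q)]$ separately for $(\tilde f,\tilde P)=(f,P)$ and $(\tilde f,\tilde P)=(g,1)$. In both cases $\|\tilde f\|\le1$ and $\nn(\tilde f)\lesssim M^{7/8}$. We may multiply $\tilde f$ by $\Theta(|\pi\ph|/M)$. Indeed, \eqref{eq:mult} preserves these bounds, the probability that $|\pi\ph|>M$ is smaller than any power of $1/M$, and $O,\bar O,Q$ have moments $\lesssim M^C$. Now use the identity
\begin{align*}
 \tilde P(O-\bar O-Q)={}&\mc L_a^y(\tilde P\Psi)+\Psi\,\ip{\omega^2\ph+F_{r_3}-y}{\nabla_v\tilde P}\\
 &+\tilde P\,\ip{F_{r_3}-F_{r_2}}b+\ip{F-F_{r_3}}{\nabla_v(\tilde P\Psi)} .
\end{align*}
By \eqref{eq:b}, the first term contributes $\lesssim M^{7/8-1+C\delta}$. The second contributes $\lesssim M^{-1+C\delta}$ by \eqref{eq:incr}, because $\nabla_v\tilde P$ contains only modes $|k|\le M^\alpha$.

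In the third term, write $b=b'+b''$ with $b'=b(m_{r_2},v)$. By \eqref{eq:incr}, $b'$ contributes $\lesssim M^{-1+C\delta}$. Each Fourier coefficient of $\ph-m_{r_2}=\int_{r_2}^\infty\Sigma_t\ud B_t$ has moments $\lesssim r_2^{-1/2}$. By Jensen's inequality, \eqref{eq:sup} and \eqref{eq:b} hold along the segment from $\ph$ to $m_{r_2}$. So, in every moment,
\[
 |b''|\lesssim M^{-3/2+C\delta}\,M^{3/2}\,M^{-7/4},\qquad |\pi(F_{r_3}-F_{r_2})|\lesssim M^{3/2+C\delta}.
\]
Hence $b''$ contributes $\lesssim M^{-1/4+C\delta}$.

In the last term, expand $\nabla_v(\tilde P\Psi)$ into $\lesssim M^C$ terms $G(\ph)P'(v)e_{k'}$ with coefficients $\lesssim M^C$. Here $G$ is a monomial of degree at most three in the coordinates of $\pi\ph$, $\|P'\|\le1$, $\deg P'\le\deg P+2$, and all modes are $\lesssim M'$. Since $L\alpha$ is large, $(P',e_{k'})$ is admissible at every scale beyond $r_3$. Because of the cutoff, \eqref{eq:mult} gives $\nn(G\tilde f)\lesssim M^C$. So this term contributes $\lesssim M^C\sum_i\tau(2^ir_3)$. This proves \eqref{eq:rec}.
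\end{proof}

\subsection*{Bounds on the corrector}
We return to unconditional expectations, and to $f,\xi,\dd$ as in \eqref{eq:goal}. Put
\[
 \rho_t=\EE_t\rho,\qquad \ee(t)=\|\rho-\rho_t\|+\dd+t^{-1/2}\|\rho\|,\qquad \vartheta=\frac1{1400}.
\]
The function $\ee$ is nonincreasing. On matrix-valued functions of $\ph$, let $\mc D=\nabla^*\nabla+A$, with $A$ acting on the first index.

Lemma~\ref{lem:normal} requires a bound on $\Gamma_s$, so we have to cut off large fields. We do this one scale at a time. Let $s$ be large and $N=s^{1/4+\vartheta}$. Below, $r$ ranges over $\{s,s/2,s/4,\dots\}\cap[1,\infty)$. We put $r^-=r/2$ if $r\ge2$, and $r^-=0$ otherwise. Define
\[
 I_r=\bigl|(\EE_r-\EE_{r^-})(J_s^{7/8}w_s,\,m_s)\bigr|_p,\qquad
 \one_r=\one_{\{I_r>N\}},\qquad \zeta=\prod_r\Theta(I_r/N).
\]
By symmetry the pair has mean zero, so $\Gamma_s\lesssim1+s^{-1/4}\sum_rI_r$. In particular $\Gamma_s\lesssim s^{2\vartheta}$ where $\zeta\ne0$.

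\begin{lemma}\label{lem:corrector}
Let $s\ge\xi^2$ be large. Let $g=g(w_s)$ be square integrable with mean zero, and let $Z$ be given by \eqref{eq:FLL} for the law of $w_s$. Put $\sT=\EE[\zeta J_s\nabla Z\mid\ph]$. Then
\begin{multline}\label{eq:basic}
 \bigl|\EE[\rho g]-\EE\ip{f_2}\sT\bigr|\lesssim\bigl(s^{1/10}\ee(s)+|\xi|\dd\bigr)\|Z\|\\
 +\sum_r\ee(\sqrt rN^2)\Bigl(\|\one_rg\|+\frac{\sqrt r}{N^2}\bigl(\|\nabla Z\|+\|Z\|\bigr)\Bigr).
\end{multline}
Moreover, for matrix-valued $G=G(\ph)$,
\begin{equation}\label{eq:local}
 \|\mc D^{1/2}\sT\|\lesssim\sqrt s\,\|\nabla Z\|,\qquad
 |\EE\ip G\sT|\lesssim s^\eta\|Z\|\bigl(\|\mc D^{1/2}G\|+s^{1/4}\|G\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The martingale $t\mapsto\EE_t(J_s^{7/8}w_s,m_s)$ has derivative $\bigl(J_s^{7/8}(1+(s-t)\Sigma_t)/s,\ \Sigma_t\bigr)$ in $y_t$. By \eqref{eq:rows}, the rows of this operator have norm $\lesssim(1+t)^{-1/4}$. Hence $|\nabla I_r|\lesssim r^{3/4}$, and $\EE_{r^-}\exp(cI_r^2/\sqrt r)\lesssim1$ for some $c>0$.

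Let $G$ be a function of a single $w_t$ with $t\ge1$, possibly vector valued. Apply the entropy inequality conditionally on $\mc F_{r^-}$, to $I_r^2$ and to $I_r^2\one_r$, and use \eqref{eq:LSI}. This gives
\begin{equation}\label{eq:cut}
 \|I_rG\|\lesssim r^{1/4}\|G\|+r^{-1/4}\|\nabla G\|,\qquad
 \|\one_rG\|\lesssim r^{-1/4}N^{-1}\|\nabla G\|+s^{-10}\|G\| .
\end{equation}
Taking $G=\rho_t$ with $t=\sqrt rN^2$ and using \eqref{eq:smooth}, we get $\|\one_r\rho\|\lesssim\ee(\sqrt rN^2)$.

Now insert $Y=\EE[\zeta J_sZ\mid\ph]$ in \eqref{eq:moment}, and apply \eqref{eq:lift} to $\zeta Z$. We have
\[
 \nabla_s^*(\zeta Z)=\zeta g-\ip{\nabla\zeta}Z,\qquad 1-\zeta\le\sum_r\one_r,\qquad |\nabla\zeta|\lesssim\sum_rr^{3/4}N^{-1}\one_r .
\]
By \eqref{eq:cut}, all terms containing $1-\zeta$ or $\nabla\zeta$ are bounded by the sum in \eqref{eq:basic}.

The remaining term is $\EE[\rho\,\ip{F-F_s}{\zeta J_sZ}]$, in which $\rho$ may be replaced by $f-\rho_s$. We apply Lemma~\ref{lem:normal} conditionally on $\mc F_s$, with $u=\zeta Z$. Where $\zeta\neq0$ we have $\Gamma_s^{35}\lesssim s^{1/20}$. Also $\mc L_a^{y_s}f=\mc L_af+\ip{W_s}{\nabla_vf}$, and the last term has norm $\sqrt s\|\nabla_vf\|$. Therefore
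\[
 \|f-\rho_s\|\le\ee(s),\qquad (\EE\,\nn(f-\rho_s)^2)^{1/2}\lesssim\sqrt s\,(\dd+\|\rho\|)\lesssim s\,\ee(s).
\]
Cauchy--Schwarz completes the proof of \eqref{eq:basic}.

The first bound in \eqref{eq:local} follows from \eqref{eq:smooth} and $A^{1/2}J_s\le\sqrt s$. For the second, put $G_s=\EE_sG$, and let $Y_i$ be the columns of $\zeta J_sG_s$ in an orthonormal basis. Since $\nabla Z$ is symmetric, $\EE\ip G\sT=\sum_i\EE[Z_i\,\nabla_s^*Y_i]$. The Bochner identity gives
\[
 \|\nabla_s^*Y_i\|^2\le\|\nabla Y_i\|^2+\EE\ip{Y_i}{\nabla^2U_sY_i}.
\]
Where $\zeta\neq0$, \eqref{eq:Us} and \eqref{eq:DF} give $\nabla^2U_s\lesssim A+s^{1/2+2\eta}\Gamma_s^2$. By \eqref{eq:cut} and \eqref{eq:smooth},
\[
 \|\Gamma_sG_s\|\lesssim\|G\|+s^{-1/4}\|\nabla G\|,\qquad \|\nabla(\zeta G_s)\|\lesssim\|\nabla G\|+\|G\| .
\]
Summing over $i$ proves the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
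\emph{Fine scales.} We first show that there is $n_0\lesssim1$ such that
\begin{equation}\label{eq:fine}
 \ee(n)\lesssim\dd+n^{-1/2}\|\rho\|\qquad\text{for }n\ge\max(n_0,\xi^2).
\end{equation}
Put $s=n^{2-\vartheta}$ and $h=\rho_{n^{1+\vartheta}}-\rho_n$. Let $g=\EE[\bar h\mid w_s]$, so that $\EE[\rho g]=\|h\|^2$. Since $\EE_nh=0$, \eqref{eq:LSI} gives $|\EE[gG]|\lesssim n^{-1/2}\|h\|\|\nabla G\|$ for $G=G(w_s)$. Using \eqref{eq:FLL} with $K\lesssim\sqrt s\le n$, and then \eqref{eq:smooth}, we find
\[
 \|Z\|\lesssim n^{-1/2}\|h\|,\qquad \|\nabla Z\|\lesssim\|h\|,\qquad \|\nabla g\|\lesssim n^{(1+\vartheta)/2}\|h\| .
\]
We have $N\ge n^{(1+3\vartheta)/2}$. So \eqref{eq:cut} gives $\sum_r\|\one_rg\|\lesssim n^{-\vartheta}\|h\|$, and every value of $\ee$ in \eqref{eq:basic} is at most $\ee(n)$. Also $\sum_r\sqrt rN^{-2}\lesssim s^{-2\vartheta}$.

Let $f_2^{(n)}$ be the component of $f_2$ in the spectral interval $[n^{1/2},n^3]$ of $\mc D$. We bound the component above this interval by the first estimate in \eqref{eq:local}, and the component below it by the second. If $\eta\le\vartheta/16$, we get
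\[
 |\EE\ip{f_2}\sT|\lesssim\|h\|\bigl(\|f_2^{(n)}\|+n^{-\vartheta/8}\dd\bigr).
\]
Thus \eqref{eq:basic} becomes
\[
 \|\rho_{n^{1+\vartheta}}-\rho_n\|\lesssim\|f_2^{(n)}\|+n^{-\vartheta/8}\ee(n)+|\xi|n^{-1/2}\dd .
\]
We square this and sum over $n_i=n^{(1+\vartheta)^i}$, $i\ge0$. The martingale increments on the left are orthogonal, and the intervals $[n_i^{1/2},n_i^3]$ have bounded overlap. Hence
\[
 \|\rho-\rho_n\|\lesssim\dd+n^{-\vartheta/8}\ee(n).
\]
For large $n_0$ the last term can be absorbed, and \eqref{eq:fine} follows.

\emph{Large time frequencies.} Let $n=\xi^2\ge n_0$ and $G=\EE[\bar\rho_n\mid\ph]$. Since
\[
 i\xi\,\EE[fG]=-\EE[G\,(\mc L_a-i\xi)f]-\EE[f\ip v{\nabla G}],
\]
\eqref{eq:smooth} gives $|\xi|\,\|\rho_n\|^2\lesssim\sqrt n\,\dd\,\|\rho_n\|$. With \eqref{eq:fine} we obtain $\|\rho\|\lesssim\dd+|\xi|^{-1}\|\rho\|$. This proves \eqref{eq:goal} for $|\xi|\ge\xi_0$, with some $\xi_0\lesssim1$.

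\emph{Bounded time frequencies.} Let $|\xi|\le\xi_0$ and normalize $\|\rho\|=1$. Apply \eqref{eq:basic} to $g=\bar\rho_s$, with $\sqrt s\ge\max(n_0,\xi_0^2)$. By \eqref{eq:LSI} and \eqref{eq:FLL}, $\|Z\|\lesssim1$ and $\|\nabla Z\|\lesssim s^{1/4}$. Using \eqref{eq:fine} for every value of $\ee$, we find
\[
 \|\rho_s\|^2\lesssim s^{1/4}\dd+s^{-2/5}+\sum_rr^{-1/4}N^{-1}\bigl(1+\sqrt r\,s^{-1/4}\bigr)\lesssim s^{1/4}\dd+s^{-1/4}.
\]
Also $\|\rho-\rho_s\|^2\le\|\rho-\rho_s\|\lesssim\dd+s^{-1/2}$. Hence $1\lesssim s^{1/4}\dd+s^{-1/4}$. Taking $s$ to be a large constant gives $\dd\gtrsim1$. This completes the proof of \eqref{eq:goal}.

\emph{The semigroup.} Let $f\in C_c^\infty\cap L^2_0(\mu)$ and $h=(\mc L-i\xi)f$. Then $\gamma\|\nabla_vf\|^2\le\|f\|\|h\|$ and $\|\mc L_sf\|_{-1}\le\|\nabla_vf\|$. So \eqref{eq:goal} gives
\[
 \|f\|\lesssim\|h\|+\frac{1+\gamma}{\sqrt\gamma}\,\|f\|^{1/2}\|h\|^{1/2}.
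\]
That is, $\|(\mc L-i\xi)f\|\ge\Lambda_\gamma\|f\|$ for a suitable $c=c(\lambda,a)$. This extends from the core to the domain of $\mc L$ in $L^2_0(\mu)$, for all $\xi\in\RR$. By Wei's form of the Gearhart--Pr\"uss theorem \cite[Theorem~1.3]{Wei}, a generator of a contraction semigroup on a Hilbert space with this property satisfies $\|e^{t\mc L}\|\le e^{\pi/2-\Lambda_\gamma t}$. This is \eqref{eq:decay}. \qed

\subsection*{Proof of Corollary~\ref{cor:limit}}
By (I1) and (I2), the covariance operators of $\ph$ and $v$ are bounded on $L^2(\TT^3)$, uniformly in $\eps$. So both fields are bounded in mean square in $H^{-7/4}$, which embeds compactly in $H^{-2}$. This gives tightness. For bounded continuous $G,G'$, the covariance bound holds on the lattice by \eqref{eq:decay}, and it passes to weak limits. The general case follows by density in $L^2$. \qed

\end{document}
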